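# Upper and Lower Bounds for the Number of Local Searches in Branch and Bound without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansson and Knüppel proved that their branch and bound method, combined with an exact and locally convergent descent algorithm, computes a global minimum point after finitely many iterations. We determine how many unnecessary local searches such a guarantee costs. Assume in addition that the inclusion function converges, that the descent algorithm leaves its own results fixed, and that non-global local minimum points do not accumulate at a global one. Let $N$ be the number of steps in which plain subdivision isolates the basins of the global minimum points. For every increasing budget function $\Psi(x)\ge 2x$, our method computes any desired number of these points, or all of them, within $\Psi(N)$ steps. Its unnecessary local searches are bounded explicitly by means of the iterates of $\Psi$. On a family of Lipschitz problems, every deterministic or randomized method with this budget obeys the same bound from below in the worst case, up to a factor $1-\varepsilon$ and a rescaling of $\Psi$ that depends on $\varepsilon$ and the dimension.

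**Key words:** Global optimization, interval arithmetic, local search, lower bounds.

## 1. Introduction

The subject of this paper is the minimization of a continuous function over a box,

$$\operatorname{Min}\{f(x)\mid x\in X\},\qquad X:=[0,1]^n. \tag{1}$$

Other boxes reduce to this one by scaling. We write $f^*$ for the global minimum and put

$$g:=f-f^*,\qquad X^*:=\{x\in X\mid g(x)=0\}. \tag{2}$$

Branch and bound methods enclose $f^*$ and $X^*$ [14], or represent $X^*$ to a prescribed accuracy [6]. Their number of evaluations is studied in [5] and, for Lipschitz functions, in [7], [1], [17]. To compute the points of $X^*$ themselves, Jansson and Knüppel [9] added a descent algorithm. Their Theorem 4 assumes that this algorithm returns $x^*$ from a neighborhood of each $x^*\in X^*$. It states that, with any inclusion function, their method then finds a global minimum point after finitely many iterations.

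They regard the timing of the descent calls as a key problem, and their ideal is that every call should produce a global minimum point. We say that a call is *unnecessary* if it does not return a new point of $X^*$. Their theorem bounds neither the number of such calls nor the waiting time, and it promises only one point of $X^*$.

The closest results on the number of local searches concern multi level single linkage [15] and its successors [11], [12], [10], [8]. Under regularity assumptions, methods of this family find all local minimum points while starting finitely many searches with probability one. They need no inclusion function. However, these statements are asymptotic, and finding all local minimum points costs at least one search for each. We know of no earlier result that determines how many local searches are needed for $X^*$ under a given evaluation budget.

We answer this question for all budgets at once. A *budget function* is an increasing map $\Psi$ of $\mathbb N=\{1,2,\dots\}$ into itself with $\Psi(x)\ge 2x$. Its $j$-th iterate is $\Psi^j$. For $\kappa\in\mathbb N\cup\{\infty\}$ let

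$$W_\Psi(\kappa,N):=\#\{(j,k)\in\mathbb N^2\mid k\le\kappa,\ \Psi^j(k)\le N\}. \tag{3}$$

Let $q\in\mathbb N\cup\{\infty\}$ be the number of global minimum points wanted. Let $N$ be the number of subdivision steps needed to isolate the basins of $X^*$. It is defined in Section 3 and is unknown to the method.

1. Assume a convergent inclusion function, an exact and locally convergent descent algorithm that fixes its own results, and no accumulation of non-global local minimum points at $X^*$. Then our method computes $\min\{q,|X^*|\}$ global minimum points within $\Psi(N)$ steps. Even if it runs forever, it makes at most $W_\Psi(q,N)$ unnecessary calls (Theorem 2).
2. Every method that meets this budget in expectation on a family of Lipschitz problems lists, in the worst case, at least $(1-\varepsilon)W_\Phi(q,N)$ non-global points in expectation. Here $\Phi(x)=c\,\Psi(cx)$, and $c$ depends only on $n$ and $\varepsilon$ (Theorem 4).
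3. For one global minimum point, an analogous upper bound holds under exactly the assumptions of [9, Theorem 4] (Theorem 3).

For example, fix $n$ and a finite $q$, and allow $10N^2$ queries to the problem. Then the least possible worst-case number of unnecessary calls is $(1+o(1))\,q\log_2\log_2N$.

Several ingredients are known. Connected groups of boxes appear in [16]. Components of level sets with a safety margin are used for mode estimation in [4]. For $q=1$ our timing rule is the doubling technique of online algorithms [3], and hiding a well at an unexamined place is a classical device [13]. What we add is a separate timer for each number of tied candidates, together with a nested construction showing that the resulting count (3) is forced.

Section 2 presents the method and Section 3 proves the upper bounds. Section 4 constructs the worst-case examples, and Section 5 compares the two bounds.

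## 2. The Method

The method has three procedures, named as in [9]. MINIMIZATION controls the accuracy, SUBDIVISION bisects and discards boxes, and SEARCH decides whether to call the descent algorithm.

Distances and balls refer to the maximum norm. A box $Y$ has midpoint $m(Y)$, and $w(Y)$ is the length of its longest edge. An *inclusion function* assigns to each box $Y\subseteq X$ an interval $F(Y)=[\underline F(Y),\overline F(Y)]\supseteq f(Y)$. Except in Theorem 3, we assume that $F$ is *convergent*:

$$\sup\{w(F(Y))\mid w(Y)\le t\}\to0\quad\text{as }t\to0. \tag{4}$$

The descent algorithm is a map $D:X\to X$ from starting points to results.

Boxes are halved normal to a longest edge, and ties in SUBDIVISION are broken by a fixed rule. Thus every box $Y$ that occurs has volume at least $(w(Y)/2)^n$.

List $S$ holds the current boxes, and $S'$ is the copy of $S$ made at the end of the last completed iteration. The connected components of the union of $S'$ are called *clusters*. The set $A$ holds the results of $D$. The counter $\nu$ counts *steps*, where a step is a bisection or the completion of an iteration. These quantities, the upper bound $\overline F^*$, and the timers $t_k$ are global.

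**procedure** MINIMIZATION;

- $S:=\{X\}$; $S':=\emptyset$; $A:=\emptyset$; $\overline F^*:=\overline F(X)$; $\nu:=0$; $t_k:=\Psi(k)$ for all $k\in\mathbb N$; (5.1)
- **for** $i=1,2,\dots$ **do**
  - call SUBDIVISION with $\eta:=2^{-i}$; (5.2)
  - $S':=S$; $\nu:=\nu+1$; call SEARCH. (5.3)

SUBDIVISION discards boxes with a margin of $3\eta$. Different clusters are therefore separated by a true barrier of $f$.

**procedure** SUBDIVISION;

- **repeat**
  - delete from $S$ all $Y$ with $\underline F(Y)>\overline F^*+3\eta$; (6.1)
  - choose $Y\in S$ with largest $w(F(Y))$; **if** $w(F(Y))\le\eta$ **then return**; (6.2)
  - replace $Y$ by its halves $Y^1,Y^2$; $\overline F^*:=\min\{\overline F^*,\overline F(Y^1),\overline F(Y^2)\}$; (6.3)
  - $\nu:=\nu+1$; call SEARCH. (6.4)

SEARCH first determines the set $A^*$ of results that may still be global minimum points. If there are $k-1$ of them, it may look for a $k$-th only after timer $t_k$ has expired.

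**procedure** SEARCH;

- **repeat**
  - $v:=\min(\{\overline F^*\}\cup f(A))$; $A^*:=\{y\in A\mid f(y)=v\}$; $k:=|A^*|+1$; (7.1)
  - **if** $k>q$ **or** $\nu<t_k$ **then return**; (7.2)
  - choose $Y\in S'$ with $\underline F(Y)\le v$ whose cluster contains no point of $A^*$; **if** there is none **then return**; (7.3)
  - $A:=A\cup\{D(m(Y))\}$; $t_k:=\Psi(\nu)$. (7.4)

We call $k$ the *index* of the call in (7.4).

REMARKS.

1. SEARCH terminates. Only finitely many timers satisfy $t_k\le\nu$, and each call moves one of them beyond $\nu$. A timer need not be stored before its first use.

2. SEARCH changes neither $S$ nor $\overline F^*$. Hence the sequence of steps does not depend on $q$ or $\Psi$.

3. Values of $F$ and $f$ are stored. A bisection costs two evaluations of $F$, and each result of $D$ costs one evaluation of $f$. Clusters are read off from the intersection graph of $S'$. We assume that function values are compared exactly.

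## 3. Convergence

Let $U(i)$ be the union of the boxes in $S$ at the end of iteration $i$. We begin with the enclosures of $f^*$ and $X^*$.

THEOREM 1. *Let (4) hold. Then every iteration $i$ is finite, and with $\eta=2^{-i}$:*

1. *At its end, $f^*\le\overline F^*\le f^*+\eta$.*
2. *$\{g\le3\eta\}\subseteq U(i)\subseteq\{g\le5\eta\}$. In particular, $\bigcap_iU(i)=X^*$.*
3. *Every box $Y$ bisected in it satisfies $w(F(Y))>\eta$, and $g\le5\,w(F(Y))$ on $Y$.*

*Proof.* By (4), only finitely many boxes obtainable by bisection have $w(F(Y))>\eta$, so the iteration is finite.

Always $\overline F^*\ge f^*$. Hence $g>3\eta$ on every box deleted in iterations $1,\dots,i$. In particular, $S$ always contains a box $Y^*$ that meets $X^*$. For the box $Y$ chosen in (6.2) we obtain

$$\overline F^*\le\overline F(Y^*)\le f^*+w(F(Y^*))\le f^*+w(F(Y)). \tag{8}$$

1. Apply (8) at the moment of return.

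2. The first inclusion was shown above. At the moment of return, every $Y\in S$ has $\overline F(Y)\le\underline F(Y)+\eta\le\overline F^*+4\eta\le f^*+5\eta$.

3. By (6.1), (6.2) and (8), $\overline F(Y)\le\overline F^*+3\eta+w(F(Y))\le f^*+5\,w(F(Y))$. ∎

We now turn to the descent algorithm. The first of the following assumptions is that of [9].

ASSUMPTION $(*)$. Every $x^*\in X^*$ has a neighborhood $V(x^*)$, open in $X$, on which $D(x)=x^*$.

ASSUMPTION $(**)$. $D(D(x))=D(x)$ for all $x\in X$.

The sets $V(x^*)$ are pairwise disjoint and $X^*$ is compact, so $(*)$ implies that $X^*$ is finite.

Let $\sigma$ be the supremum of all $s\in[0,1]$ with the following property:

$$\text{for }0<t\le s,\ D\text{ maps each connected component }K\text{ of }\{g<t\}\text{ to a single point of }K\cap X^*. \tag{9}$$

We call $D$ *basin preserving* if every $x$ is joined to $D(x)$ by a path on which $f\le f(x)$.

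LEMMA 1. *Under $(*)$, we have $\sigma>0$ in each of the following cases:*

1. *$D$ is basin preserving.*
2. *No sequence of non-global local minimum points converges to a point of $X^*$.*

*Proof.* By compactness there is $\gamma\in(0,1]$ with $\{g<\gamma\}\subseteq\bigcup V(x^*)$. For $t\le\gamma$, a component $K$ of $\{g<t\}$ lies in one set $V(x^*)$, because these sets are open and disjoint. It remains to show that $x^*\in K$.

1. For $x\in K$, the path from $x$ to $D(x)=x^*$ stays in $K$.

2. Decrease $\gamma$ until $\{g<\gamma\}$ contains no non-global local minimum point. The set $K$ is open in $X$, and $g=t$ on $\overline K\setminus K$. So the minimum of $f$ over $\overline K$ is attained in $K$, at a local minimum point. This point is global and lies in $V(x^*)$, so it equals $x^*$. ∎

For $\sigma>0$, let $i_0$ be the least $i$ with $5\cdot2^{-i}<\sigma$. Then

$$2^{-i_0}\ge\sigma/10. \tag{10}$$

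We define $N$ as the value given to $\nu$ in (5.3) in iteration $i_0$. By Remark 2, it depends only on $f$, $F$ and $D$. Let $\tau\le\infty$ be the supremum, over all real numbers $t$, of the number of points $y\in D(X)$ with $f(y)=t$.

THEOREM 2. *Assume (4), $(*)$, $(**)$ and $\sigma>0$. For every budget function $\Psi$ and every $q\in\mathbb N\cup\{\infty\}$, algorithm MINIMIZATION has the following properties:*

1. *Every call of $D$ at a step $\nu\ge N$ returns a new global minimum point.*
2. *After SEARCH at step $\Psi(N)$, the set $A$ contains at least $\min\{q,|X^*|\}$ global minimum points, and $v=f^*$.*
3. *The entire infinite run makes at most $W_\Psi(\min\{q,\tau+1\},N)$ unnecessary calls.*

*Proof.* Let $\nu\ge N$. Then $S'$ stems from an iteration $i\ge i_0$. With $\eta=2^{-i}$ we have $5\eta<\sigma$ and $f^*\le v\le f^*+\eta$.

A point $y\in A^*$ has $g(y)\le\eta<\sigma$, so $y=D(y)\in X^*$ by $(**)$ and (9). Conversely, a point of $A\cap X^*$ has the value $v$. Thus

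$$A^*=A\cap X^*\qquad\text{for }\nu\ge N. \tag{11}$$

1. Let $Y$ be chosen in (7.3), and let $x=m(Y)$. Then $f(x)\le\underline F(Y)+\eta\le v+\eta$, so $g(x)\le2\eta$. Let $K$ be the component of $\{g<3\eta\}$ containing $x$. By Theorem 1, $K\subseteq U(i)$, so $K$ lies in the cluster of $Y$. By (9), $D(x)\in K\cap X^*$. The cluster contains no point of $A^*$, so $D(x)$ is new by (11).

2. A cluster is connected and lies in $\{g\le5\eta\}$. For $5\eta<t<\sigma$, it therefore lies in one component of $\{g<t\}$. The map $D$ is constant on this component and fixes every point of $X^*$. Hence a cluster contains at most one global minimum point.

This has two consequences. First, if some $x^*\in X^*$ is missing from $A$, then by (11) any box of $S'$ containing $x^*$ is admissible in (7.3). Second, $|X^*|\le|S'|$. At step $N$, the number $|S'|$ exceeds the number of bisections by at most one, so

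$$|X^*|\le N. \tag{12}$$

When SEARCH is entered at step $N$, each $t_k$ equals $\Psi(k)$ or $\Psi(\nu)$ for some $\nu<N$. By (12), $t_k\le\Psi(N)$ for all $k\le|X^*|$. By part 1 and (11), the later calls have consecutive increasing indices, and each changes only its own timer. So the timer tested in (7.2) still has the value it had on entry at step $N$.

Consequently, at step $\Psi(N)$, SEARCH can return only if $k>q$ or $k>|X^*|$. By (11) this is the assertion.

3. By part 1, unnecessary calls occur only at steps $\nu<N$. The index of a call satisfies $k\le q$. It also satisfies $k\le\tau+1$, since the points of $A^*$ have equal values. By (5.1), (7.4) and induction, the $j$-th call with index $k$ occurs at a step $\nu\ge\Psi^j(k)$. Distinct unnecessary calls therefore give distinct pairs $(j,k)$ counted in (3). ∎

By a *query* we mean one evaluation of $f$, $F$ or $D$. Since $W_\Psi(\infty,N)\le\sum_{j\ge1}2^{-j}N=N$, there are at most $2N$ calls by (12). Up to step $\Psi(N)$, the number of queries is therefore at most

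$$1+2\Psi(N)+4N\le5\Psi(N). \tag{13}$$

The next statement makes the bounds explicit when the number of boxes per level stays bounded (cf. [5]).

COROLLARY. *In the situation of Theorem 2, suppose that there are a finite nonempty set $E\subseteq X$ and constants $a,b>0$, $p\ge1$ such that, for all $x$ and $Y$,*

$$g(x)\ge a\operatorname{dist}(x,E)^p,\qquad w(F(Y))\le b\,w(Y)\big(\operatorname{dist}(Y,E)+w(Y)\big)^{p-1}. \tag{14}$$

*Let $\Psi(x)=2x$. Then $\min\{q,|X^*|\}$ global minimum points are found with $O(|E|\log(2/\sigma))$ queries. The number of unnecessary calls is at most*

$$\min\{q,\tau+1\}\big(\log_2|E|+\log_2\log_2(2/\sigma)+O(1)\big).$$

*The constants depend only on $n,a,b,p$.*

*Proof.* Let $Y$ be bisected in an iteration $i\le i_0$, and put $\delta=\operatorname{dist}(Y,E)$. By Theorem 1 and (14),

$$a\delta^p\le5b\,w(Y)(\delta+w(Y))^{p-1}.$$

Hence $\delta\le C\,w(Y)$, where $C=\max\{1,5\cdot2^{p-1}b/a\}$. By comparison of volumes, there are $O(|E|)$ such boxes at each bisection depth.

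By (10), $\sigma/10<w(F(Y))\le b(C+1)^{p-1}w(Y)^p$, so only $O(\log(2/\sigma))$ depths occur. Also $i_0\le\log_2(10/\sigma)$. Thus $N=O(|E|\log(2/\sigma))$. Now use (13) and $W_\Psi(\kappa,N)\le\kappa\log_2N$. ∎

For instance, let $f$ be twice continuously differentiable, let $X^*$ consist of interior points with positive definite Hessian, and let $F$ overestimate the width of the range by $O(w(Y)^2)$. Then (14) holds with $p=2$ and $E=X^*$.

If one global minimum point suffices, then (4), $(**)$ and $\sigma>0$ can all be dropped. Let $x_1,x_2,\dots$ be an infinite sequence in $X$, possibly depending on earlier results, with $\inf f(x_\nu)=f^*$.

The midpoints examined by the method of [9], run without termination, form such a sequence for every inclusion function. Indeed, by [9, Theorem 2], in each iteration the list has a box containing a given $x^*\in X^*$, and the widths of these boxes tend to zero. A subbox containing $x^*$ is never discarded, so step (9.14) of [9] examines a point of each of these boxes. This requires only that the upper bound used for discarding is at least $f^*$.

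Start with $z:=x_1$, $t:=\Psi(1)$ and $A:=\emptyset$. Treat $x_\nu$ as follows.

**procedure** SEARCH1;

- **if** $f(x_\nu)<f(z)$ **then** $z:=x_\nu$;
- **if** $\nu\ge t$ **and** $z$ has not yet been a starting point **then**
  - $y:=D(z)$; $A:=A\cup\{y\}$; $t:=\Psi(\nu)$;
  - **if** $f(y)<f(z)$ **then** $z:=y$.

THEOREM 3. *Assume only $(*)$. Choose $\gamma>0$ with $D(\{g<\gamma\})\subseteq X^*$, and let $N_1$ be the first $\nu$ with $g(x_\nu)<\gamma$. Then $A$ contains a global minimum point once $\Psi(N_1)$ points have been treated. Altogether, $D$ is called at most $W_\Psi(1,N_1)+2$ times.*

*Proof.* For $\nu\ge N_1$ we have $g(z)<\gamma$, and hence $D(z)\in X^*$. So the first assertion holds if a call occurs with $N_1\le\nu\le\Psi(N_1)$. Otherwise $t\le\Psi(N_1)$ at $\nu=\Psi(N_1)$. Then $z$ must already have been a starting point, and $D(z)\in A$.

The $j$-th call has $\nu\ge\Psi^j(1)$, so at most $W_\Psi(1,N_1)$ calls have $\nu<N_1$. After the first call with $\nu\ge N_1$, the point $z$ lies in $X^*$ and never changes. At most one more call follows. ∎

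## 4. Worst-Case Examples

In this section $f$ has Lipschitz constant at most $10$, and

$$F(Y):=f(m(Y))+[-10\,w(Y),\,10\,w(Y)]. \tag{15}$$

This is a convergent inclusion function. A problem is then a pair $P=(f,D)$, and we write $N(P)$ for its number $N$. Put

$$I_P(r):=\int_X\max\{g(x),r\}^{-n}\,dx,\qquad c_0:=4\cdot400^n,\qquad c_1:=4n2^n.$$

Integrals of this kind measure the cost of certified Lipschitz optimization [7], [1]. The next lemma shows that here $N(P)$ is, up to a constant, a quantity independent of our subdivision scheme. Its counting argument is known as continuous amortization [2].

LEMMA 2. *If $\sigma>0$, then $I_P(\sigma)\le N(P)\le c_0I_P(\sigma)$.*

*Proof.* Let $\beta$ be the number of bisections in iterations $1,\dots,i_0$, so that $N(P)=\beta+i_0$.

After iteration $i_0$, the cube $X$ is covered by $\beta+1$ kept or deleted boxes. A kept box has $w(Y)\le\sigma$. A deleted box has $g(m(Y))>10\,w(Y)$, and hence $g\ge5\,w(Y)$ on $Y$. Each box thus contributes at most $1$ to $I_P(\sigma)$. This proves the first inequality.

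A kept box has $20\,w(Y)\le2^{-i_0}$, so $\beta\ge i_0$ and $N(P)\le2\beta$. By Theorem 1 and (10), a bisected box satisfies $\max\{g(x),\sigma\}\le200\,w(Y)$ for all $x\in Y$. Therefore

$$\operatorname{vol}(Y)\ge\big(\max\{g(x),\sigma\}/400\big)^n\qquad(x\in Y).$$

For almost every $x$, the volumes of the bisected boxes containing $x$ are distinct powers of $1/2$. Summing over these boxes gives

$$\beta=\int_X\sum_{Y\ni x}\frac{1}{\operatorname{vol}(Y)}\,dx\le2\cdot400^n\,I_P(\sigma).\qquad∎$$

For $0<r\le1/2$, we say that $P$ has *type* $(k,r)$ if the following conditions hold:

- $X^*$ has $k$ points, and the open balls of radius $r$ around them are disjoint and lie in $X$. We call these balls the *wells*.
- In the well around $z$ we have $g(x)=\|x-z\|$ and $D(x)=z$. Outside the wells, $g\ge r$.
- $D$ is basin preserving and satisfies $(**)$.

Such a problem satisfies $(*)$ and has $\sigma\ge r$. So Theorem 2 applies, and by Lemma 2

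$$N(P)\le c_0I_P(r). \tag{16}$$

The problem $P_0$ with $f(x)=\|x-m(X)\|$ and $D\equiv m(X)$ has type $(1,1/2)$, and $I_{P_0}(1/2)=2^n$.

LEMMA 3. *Let $P$ have type $(k,r)$, and let $J,k'\in\mathbb N$. The wells of $P$ contain $kJ$ disjoint open balls with the following property. For each such ball $B$ there is a problem $P'=(f',D')$ of some type $(k',r')$ such that:*

1. *$f'=f$ and $D'=D$ outside $B$. The wells of $P'$ lie in $B$, and $\min f'<f^*$.*
2. *$D'(X)$ consists of the points of $D(X)$, with unchanged values, and the $k'$ new global minimum points.*
3. *$I_{P'}(r')\le I_P(r)+c_1(kJ+k')$.*

*Proof.* For $z\in X^*$ and $l=1,\dots,J$, put $s=2^{-l-1}r$. Let $B$ be the open ball of radius $s$ around $\hat z=z+3se_1$, where $e_1$ is the first unit vector. It lies in the shell $2s<\|x-z\|<4s$. These $kJ$ shells are disjoint and lie in the wells.

Fix one such ball, and define

$$r':=\frac{s}{4k'},\qquad Z:=\{\hat z+(2j-1-k')r'e_1\mid j=1,\dots,k'\},\qquad\delta(x):=\operatorname{dist}(x,Z),$$

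$$h:=f^*-s+\max\{\delta,\ 10\delta-5s/2\},\qquad f':=\min\{f,h\}.$$

Let $D'(x)$ be a point of $Z$ nearest to $x$ if $h(x)<f(x)$. Otherwise let $D'(x)=D(x)$.

The function $f'$ has Lipschitz constant at most $10$. Its minimum $f^*-s$ is attained exactly on $Z$. Write $g'=f'-(f^*-s)$. The open balls of radius $r'$ around the points of $Z$ are disjoint and lie within distance $s/4$ of $\hat z$. On them $h=f^*-s+\delta<f$, so $g'$ and $D'$ have the required form there. Everywhere

$$g'\ge\min\{s,\delta\}, \tag{17}$$

so $g'\ge r'$ outside these balls.

The map $D'$ is basin preserving. If $h(x)<f(x)$, then $h$ does not increase along the segment from $x$ to $D'(x)$. Otherwise $f'(x)=f(x)$, and the old path can be used because $f'\le f$.

1. Let $\varrho=\|x-\hat z\|\ge s$. Since $f\le f^*+4s$ on $\overline B$, we have $f(x)\le f^*+4s+10(\varrho-s)$. Since $\delta(x)\ge\varrho-s/4$, we have $h(x)\ge f^*+4s+10(\varrho-s)$. Thus $h\ge f$ outside $B$. The other assertions were shown above.

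2. The points of $D(X)$ are fixed by $D$, whereas $D$ maps $B$ to $z\notin B$. So they lie outside $B$, keep their values, and are fixed by $D'$. The points of $Z$ are fixed as well. This also proves $(**)$ for $D'$.

3. Outside the old wells, $g'=g+s\ge\max\{g,r\}$. This region contributes at most $I_P(r)$.

In an old well and outside $B$, we have $g'\ge\max\{g,s\}$. Each of these $k$ regions contributes at most

$$\int_{\|y\|<r}\max\{\|y\|,s\}^{-n}dy=2^n\big(1+n\ln(r/s)\big)\le c_1J.$$

In $B$, (17) shows that $g'$ is at least the distance to the line $\hat z+\mathbb Re_1$. So $B$ contributes at most

$$2s\int_{\mathbb R^{n-1}}\max\{\|y\|,r'\}^{-n}dy=\frac{n2^ns}{r'}=c_1k'.$$

For $n=1$ the last integral is read as $1/r'$. ∎

Let $\mathcal L_\kappa$ be the family of problems obtained from $P_0$ by finitely many applications of this construction with $k'\le\kappa$. Its members satisfy $|X^*|\le\tau\le\kappa$.

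We now admit arbitrary methods, deterministic or randomized. A method learns about $P$ only through queries $f(x)$, $D(x)$ and $F(Y)$. These queries are *located* at $x$, $x$ and $m(Y)$, respectively. The method enters points into a list $A$ and never removes them. If the entries are results of $D$, as in [9] and in Section 2, then each point of $A\setminus X^*$ accounts for an unnecessary call. The theorem also covers entries obtained in any other way.

THEOREM 4. *Let $\Psi$ be a budget function, $\kappa\in\mathbb N\cup\{\infty\}$ and $0<\varepsilon<1$. Put*

$$c:=\lceil9c_0c_1/\varepsilon^2\rceil,\qquad\Phi(x):=c\,\Psi(cx).$$

*Suppose that, on every $P\in\mathcal L_\kappa$, a method achieves $X^*\subseteq A$ after an expected number of at most $\Psi(N(P))$ queries. Then for every integer $M\ge\Phi(1)$ there is $P\in\mathcal L_\kappa$ with $N(P)\le M$ on which the expected number of non-global points entered into $A$ is at least*

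$$(1-\varepsilon)\,W_\Phi(\kappa,M).$$

*Proof.* Let $R$ be the largest integer with $\Phi^R(1)\le M$. For $j=1,\dots,R+1$, let $M_j$ be the largest integer with $\Phi^{R+1-j}(M_j)\le M$. Put $k_j=\min\{\kappa,M_j\}$ for $j\le R$, and $k_{R+1}=1$. Then

$$\Phi(M_j)\le M_{j+1},\qquad M_{R+1}=M,\qquad\sum_{j=1}^Rk_j=W_\Phi(\kappa,M). \tag{18}$$

We construct problems $P_1,\dots,P_{R+1}\in\mathcal L_\kappa$ of types $(k_j,r_j)$ such that

$$I_j:=I_{P_j}(r_j)\le3c_1M_j\qquad(j\le R). \tag{19}$$

Lemma 3, applied to $P_0$ with $J=1$ and $k'=k_1$, gives $P_1$ with $I_1\le2^n+c_1(1+k_1)\le3c_1M_1$.

Suppose that $P_j$ is given, where $j\le R$. Put

$$Q:=\Psi(cM_j),\qquad T:=2Q/\varepsilon,\qquad J:=\lceil2T/(\varepsilon k_j)\rceil.$$

By (16) and (19), $N(P_j)\le cM_j$. Run the method on $P_j$. By Markov's inequality, with probability at least $1-\varepsilon/2$ it lists all $k_j$ global minimum points within $T$ queries.

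The $k_jJ$ balls of Lemma 3 are disjoint. So for one of them, say $B_j$, the probability that one of the first $\lfloor T\rfloor$ queries is located in it is at most $T/(k_jJ)\le\varepsilon/2$. Hence the following event has probability at least $1-\varepsilon$:

$$\text{on }P_j,\text{ all global minimum points are listed before any query is located in }B_j. \tag{20}$$

Let $P_{j+1}$ be given by Lemma 3 for $B_j$ and $k'=k_{j+1}$. Since $k_jJ\le4Q/\varepsilon^2+k_j$ and $k_j\le M_j\le Q$, we obtain

$$I_{j+1}\le8c_1Q/\varepsilon^2+c_1k_{j+1}.$$

By (18), $cQ\le M_{j+1}$. For $j<R$ it follows that $I_{j+1}\le2c_1M_{j+1}$, which continues (19). For $j=R$ it follows that $I_{R+1}\le9c_1Q/\varepsilon^2\le M/c_0$. Thus $P:=P_{R+1}$ satisfies $N(P)\le M$.

The balls are nested, $B_1\supseteq B_2\supseteq\dots\supseteq B_R$. Hence $P$ and $P_j$ give the same answer to every query located outside $B_j$. With the same random choices, the runs on $P$ and $P_j$ agree until a query is located in $B_j$.

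By (20), the run on $P$ therefore lists all $k_j$ global minimum points of $P_j$ with probability at least $1-\varepsilon$. For $j=1,\dots,R$, these sets of points are disjoint and non-global for $P$, by Lemma 3. Linearity of expectation and (18) finish the proof. ∎

EXAMPLE. The term $\log_2\log_2(2/\sigma)$ in the Corollary has the right order. All problems in $\mathcal L_1$ satisfy (14) with $E=X^*$, $p=1$, $a=1/3$ and $b=20$. This follows by induction. Outside $B$,

$$g'(x)\ge\|x-z\|/3+s\ge\|x-\hat z\|/3,$$

and inside $B$ we use (17). Moreover, $N(P)\ge i_0>\log_2(2/\sigma)$. So Theorem 4, with a linear $\Psi$, applies to any method that uses $O(\log(2/\sigma))$ expected queries on $\mathcal L_1$. For all large $M$, such a method lists $\Omega(\log M)$ non-global points in expectation on some problem with $\log_2(2/\sigma)\le M$.

## 5. Conclusion

Under the assumptions of Theorem 2, a budget of $5\Psi(N)$ queries suffices to compute $\min\{q,|X^*|\}$ global minimum points with at most $W_\Psi(q,N)$ unnecessary local searches. Theorem 4 with $\kappa=q$ gives the same expression as a worst-case lower bound, up to the factor $1-\varepsilon$ and the rescaling of $\Psi$. For problems with $\tau\le\kappa<q$, the two bounds differ by at most a further factor $2$, because $W_\Psi(\kappa+1,N)\le2W_\Psi(\kappa,N)$.

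The following table evaluates $W_\Psi(\kappa,N)$ as $N\to\infty$. Here $\log^*$ is the iterated logarithm.

| $\Psi(x)$ | $\kappa$ finite and fixed | $\kappa=\infty$ |
|---|---|---|
| $2x$ | $\kappa\log_2N+O(1)$ | $\Theta(N)$ |
| $2x^2$ | $\kappa\log_2\log_2N+O(1)$ | $\Theta(\sqrt N)$ |
| $2^x$ | $\kappa\log^*N+O(1)$ | $\Theta(\log N)$ |

Passing from $\Psi$ to $\Phi$ changes the first row and the last column by constant factors. The other two entries remain valid as written. For $\Phi(x)=Cx^2$ this follows from $C\Phi^j(k)=(Ck)^{2^j}$. For $\Psi(x)=2^x$ and $c\ge7$, it follows from $2c\,\Phi(x)\le\Psi(2cx)$, which gives $\Psi^j(k)\le\Phi^j(k)\le\Psi^j(2ck)$. Since $\varepsilon$ is arbitrary, our method has the optimal leading term in these two cases, for fixed $n$ and finite $q=\kappa$, even among randomized methods.

For every budget, $W_\Phi(1,N)$ tends to infinity. Thus no method with a prescribed budget can attain the ideal of [9] on all problems, or even keep the number of unnecessary calls bounded.

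These results have limits. The optimality is a worst-case statement, and the constant $c$ grows exponentially with $n$. The examples use basin preserving descent maps constructed for the purpose, so a particular descent algorithm on a narrower class may do better. Results of the descent algorithm are treated as exact, as in [9].

## Appendix. Symbol Index

| Symbol | Meaning |
|---|---|
| $A$, $A^*$ | computed results; those that may still be global |
| $D$ | descent algorithm |
| $F$, $\overline F^*$ | inclusion function; upper bound for $f^*$ |
| $g$ | $f-f^*$ |
| $\mathcal L_\kappa$ | family of worst-case problems |
| $N$ | number of steps up to the end of iteration $i_0$ |
| $q$ | number of global minimum points wanted |
| $S$, $S'$ | current boxes; boxes of the last completed iteration |
| $t_k$, $\nu$ | timers; step counter |
| $W_\Psi$ | counting function (3) |
| $\sigma$ | level defined by (9) |
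| $\tau$ | largest number of results of $D$ with a common value |
| $\Psi$, $\Phi$ | budget function; its rescaling |

## References

1. Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021), Instance-Dependent Bounds for Zeroth-order Lipschitz Optimization with Error Certificates, arXiv:2102.01977.
2. Burr, M., Krahmer, F. and Yap, C. (2009), Continuous Amortization: A Non-Probabilistic Adaptive Analysis Technique, *Electronic Colloquium on Computational Complexity*, TR09-136.
3. Chrobak, M. and Kenyon-Mathieu, C. (2006), Competitiveness via Doubling, *SIGACT News* **37**(4), 115–126.
4. Dasgupta, S. and Kpotufe, S. (2014), Optimal Rates for k-NN Density and Mode Estimation, *Advances in Neural Information Processing Systems* **27**.
5. Du, K. and Kearfott, R. B. (1994), The Cluster Problem in Multivariate Global Optimization, *Journal of Global Optimization* **5**, 253–265.
6. Eichfelder, G., Gerlach, T. and Sumi, S. (2015), A Modification of the αBB Method for Box-Constrained Optimization and an Application to Inverse Kinematics, Preprint M 15/04, TU Ilmenau.
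7. Hansen, P., Jaumard, B. and Lu, S.-H. (1991), On the Number of Iterations of Piyavskii's Global Optimization Algorithm, *Mathematics of Operations Research* **16**, 334–350.
8. Jaiswal, P. and Larson, J. (2021), Multistart Algorithm for Identifying All Optima of Nonconvex Stochastic Functions, arXiv:2108.13504.
9. Jansson, C. and Knüppel, O. (1995), A Branch and Bound Algorithm for Bound Constrained Optimization Problems without Derivatives, *Journal of Global Optimization* **7**, 297–331.
10. Larson, J. and Wild, S. M. (2018), Asynchronously Parallel Optimization Solver for Finding Multiple Minima, *Mathematical Programming Computation* **10**, 303–332.
11. Locatelli, M. (1998), Relaxing the Assumptions of the Multilevel Single Linkage Algorithm, *Journal of Global Optimization* **13**, 25–42.
12. Locatelli, M. and Schoen, F. (1999), Random Linkage: A Family of Acceptance/Rejection Algorithms for Global Optimisation, *Mathematical Programming* **85**, 379–396.
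13. Nemirovsky, A. S. and Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester.
14. Ratschek, H. and Rokne, J. (1988), *New Computer Methods for Global Optimization*, Ellis Horwood, Chichester.
15. Rinnooy Kan, A. H. G. and Timmer, G. T. (1987), Stochastic Global Optimization Methods, Parts I and II, *Mathematical Programming* **39**, 27–78.
16. Vu, X.-H., Sam-Haroud, D. and Faltings, B. (2003), Clustering the Search Tree for Numerical Constraints, EPFL, Lausanne.
17. Zhao, R. (2026), The Instance-Dependent Price of Certified Lipschitz Optimization, arXiv:2612.00986.
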